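\documentclass[11pt,letterpaper]{article}
\usepackage{amsfonts,amsthm,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[letterpaper, margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{An elementary analysis of the fast computation of p-values for the permutation test based on Pearson's correlation coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Droz showed that the p-value $p$ of the permutation test for Pearson's correlation coefficient can be estimated quickly by treating the $n$ cyclic shifts of a random arrangement of the data as $n$ samples. These samples are dependent, but their average has variance $O(p/n)$. His proof of this bound rests on estimates for the dimensions and characters of the irreducible representations of the symmetric group.

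We give a short, self-contained proof which uses only roots of unity and elementary linear algebra. It bounds the variance by $13p(1-p)/n$ for every $n$. We also answer a question of Droz by showing that the average covariance between the samples can be positive.
\end{abstract}

\section{Introduction}

A Monte-Carlo permutation test on $n$ pairs of observations normally spends linear time on each sample. Droz \cite{Droz} reduced this cost to $O(\log n)$ by evaluating the test statistic on $n$ cyclic shifts at once with the fast Fourier transform. His main theorem says that the error guarantee for independent samples survives, up to a constant factor.

The difficulty lies in bounding the covariance between two shifts. In \cite{Droz}, this covariance is expanded over the irreducible representations of the symmetric group $\mathbb{S}_n$. Most terms are controlled by the character bound of Fomin and Lulov \cite{FominLulov}, together with Stirling's formula and a lower bound on dimensions, obtained for $n\geq 400$ by a case analysis of Young diagrams. Two more terms require the Murnaghan-Nakayama rule, and the alternating term is handled through a lattice structure on $\mathbb{S}_n$. Swanson's closely related estimates for the eigenvalue multiplicities of a long cycle \cite{Swanson} also combine the Fomin-Lulov bound with dimension estimates. More general character bounds are available \cite{LarsenShalev,TeyssierThevenin}, but they are harder to prove.

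The proof given here uses none of these tools, and no irreducible representation of $\mathbb{S}_n$ needs to be known. Its ingredients are the Cauchy-Schwarz inequality, the Cauchy-Binet formula and the orthogonality of roots of unity. From \cite{Droz} we keep the reduction to a covariance bound, and the idea that monotonicity of the test statistic controls an alternating sum.

Section \ref{section:main} states the algorithm and its guarantee. Section \ref{section:covariance} derives the covariance bound from estimates proved in Sections \ref{section:cube}, \ref{section:cycle} and \ref{section:grid}. Section \ref{section:example} gives an example with positive covariance.

\subsection{The permutation test}

Fix $U,V\in\mathbb{R}^n$ with $n\geq 2$, and a threshold $t\in\mathbb{R}$. The group $\mathbb{S}_n$ acts on $\mathbb{R}^n$ by permutation matrices, and random permutations are always uniform. We want to estimate
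$$p=\Prob(\sigma U\cdot V\geq t).$$
Permuting $U$ changes neither its mean nor its variance, so the choice $t=U\cdot V$ gives the p-value for Pearson's correlation coefficient. We write $1_{\geq t}$ for the indicator function of $[t,\infty)$, and set
$$v=p(1-p),\qquad N=\lfloor n/2\rfloor .$$

\section{Main result}
\label{section:main}

Let $\lambda$ be the long cycle $(1\;2\;\cdots\;n)$. Algorithm \ref{alg:A} is the algorithm of \cite{Droz}. The theorem below is Theorem 2.1 of that article, with an explicit constant.

\begin{algorithm}
\caption{Droz's estimator}
\label{alg:A}
\begin{algorithmic}
\Require{$U,V\in\mathbb{R}^n$, $t\in\mathbb{R}$ and $\epsilon,\delta>0$}
\For{$i=1,\ldots,\lceil C/(\delta n\epsilon^2)\rceil$}
\State Draw new independent random permutations $\sigma_1,\sigma_2$.
\State Obtain all $y_{i,k}=\sigma_1U\cdot\lambda^k\sigma_2V$, $0\leq k<n$, from one cyclic convolution.
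\State Let $z_{i,k}=1_{\geq t}(y_{i,k})$ and $x_i=\frac1n\sum_{k=0}^{n-1}z_{i,k}$.
\EndFor
\State \Return the mean $\bar x$ of the $x_i$
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:main}
Each $x_i$ has mean $p$ and variance at most $13v/n$. For $C=13$, the output of Algorithm \ref{alg:A} satisfies $\Prob(|\bar x-p|>\epsilon\sqrt p)<\delta$.
\end{theorem}
\begin{proof}
Each $z_{i,k}$ has mean $p$ and variance $v$. Since $\lambda^j\sigma_2$ is uniform, $\Cov(z_{i,j},z_{i,k})$ depends only on $k-j$ modulo $n$. Theorem \ref{th:covariance} below therefore gives
$$\Var(x_i)=\frac1n\Big(v+\sum_{k=1}^{n-1}\Cov(z_{i,0},z_{i,k})\Big)\leq\frac{13v}{n}.$$
The rounds are independent, so $\Var(\bar x)\leq\delta\epsilon^2v$. If $p>0$, Chebyshev's inequality bounds the probability in the statement by $\delta(1-p)<\delta$. If $p=0$, then $\bar x=0$.
\end{proof}

With the fast Fourier transform, a round costs $O(n\log n)$ operations. The total running time is thus $O(n\log n+\frac{\log n}{\delta\epsilon^2})$.

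\section{The covariance bound}
\label{section:covariance}

Let $\sigma_1,\sigma_2$ be independent random permutations. For $g\in\mathbb{S}_n$, define
$$Z(g)=1_{\geq t}(\sigma_1U\cdot g\sigma_2V)-p,\qquad K(g)=\E[Z(1)Z(g)].$$
Each $Z(g)$ has mean zero, so $K(\lambda^k)=\Cov(z_{i,0},z_{i,k})$ and $K(1)=v$.

For fixed $a,b\in\mathbb{S}_n$, replacing $(\sigma_1,\sigma_2)$ by $(a^{-1}\sigma_1,b\sigma_2)$ shows that the families $(Z(agb))_g$ and $(Z(g))_g$ have the same joint distribution. Consequently,
\begin{equation}
\label{eq:kernel}
\E[Z(g)Z(h)]=K(g^{-1}h)=K(hg^{-1}).
\end{equation}
In particular, $K(g)$ depends only on the cycle type of $g$, and $\lambda$ could be any $n$-cycle. Also, $\sum_gZ(g)=0$ for every value of $(\sigma_1,\sigma_2)$, by the definition of $p$. Hence $\sum_gK(g)=0$.

The next theorem contains Theorem 3.1 of \cite{Droz}.

\begin{theorem}
\label{th:covariance}
We have $\sum_{k=1}^{n-1}|K(\lambda^k)|\leq 12v$. In particular, if $k$ is uniform on $\{1,\ldots,n-1\}$ and independent of $(\sigma_1,\sigma_2)$, then
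$$\big|\Cov\big(1_{\geq t}(\sigma_1U\cdot\sigma_2V),\,1_{\geq t}(\sigma_1U\cdot\lambda^k\sigma_2V)\big)\big|\leq\frac{12p(1-p)}{n-1}.$$
\end{theorem}

\subsection{Intuition and proof}

Take $N$ disjoint transpositions. They generate a discrete cube, on which the variance $v$ splits into $2^N$ Fourier weights. By symmetry, every weight other than the bottom and top ones is repeated at least $N$ times, and is therefore at most $v/N$. Monotonicity gives the same bound for the top weight. This is the source of the factor $1/n$.

A determinant identity bounds $|K(\lambda)|$ by a sum of these weights, with one term for each nonzero level of the cube. It remains to compare the powers of $\lambda$ with $\lambda$ itself. For a power with cycles of length $r$, a second symmetry argument does this with error $O(2^{-r}v+v/n)$. Fewer than $r$ powers have such cycles, so the errors add up to $O(v)$.

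\begin{proof}[Proof of Theorem \ref{th:covariance}]
For $1\leq k<n$, all cycles of $\lambda^k$ have the same length $r\geq2$. By Lemmas \ref{lem:cycle} and \ref{lem:grid},
$$|K(\lambda^k)|\leq|K(\lambda)|+|K(\lambda^k)-K(\lambda)|\leq\frac{4v}{N}+2^{2-r}v.$$
A given $r$ arises from at most $r-1$ values of $k$, because $k$ must be a multiple of $n/r$. As $n-1\leq2N$, we get
$$\sum_{k=1}^{n-1}|K(\lambda^k)|\leq 8v+v\sum_{r\geq2}(r-1)2^{2-r}=12v.$$
For random $k$, the covariance is $\E[Z(1)Z(\lambda^k)]$, the average of $K(\lambda),\ldots,K(\lambda^{n-1})$.
\end{proof}

\section{Weights on a cube}
\label{section:cube}

Extend $Z$ and $K$ linearly to formal sums $x=\sum_gx_g\,g$ with complex coefficients, and let $x^*=\sum_g\overline{x_g}\,g^{-1}$. Equation (\ref{eq:kernel}) gives
$$K(xy)=K(yx),\qquad K(x^*y)=\E\big[\overline{Z(x)}Z(y)\big].$$
We call a formal sum $P$ a {\it projection} if $P=P^*=P^2$. In that case $K(P)=\E|Z(P)|^2\geq0$.

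\begin{lemma}
\label{lem:projection}
Let $P,Q$ be projections and $g\in\mathbb{S}_n$. Then $|K(gP)|\leq K(P)$. If $PQ=P$, then $K(P)\leq K(Q)$.
\end{lemma}
\begin{proof}
We have $K(gP)=K(PgP)=\E[\overline{Z(P)}Z(gP)]$ and $\E|Z(gP)|^2=\E|Z(P)|^2=K(P)$. The first claim follows by Cauchy-Schwarz. If $PQ=P$, then also $QP=(PQ)^*=P$, so $Q-P$ is a projection and $K(Q-P)\geq 0$.
\end{proof}

\begin{definition}
\label{def:fourier}
Given disjoint $m$-cycles $h_1,\ldots,h_r$ and a tuple $\omega=(\omega_1,\ldots,\omega_r)$ of $m$-th roots of unity, let
$$P_\omega=\prod_{i=1}^r\Big(\frac1m\sum_{a=0}^{m-1}\omega_i^{-a}h_i^a\Big).$$
\end{definition}

These are the usual projections of the discrete Fourier transform. They satisfy
$$h_iP_\omega=\omega_iP_\omega,\qquad \sum_\omega P_\omega=1,\qquad P_\omega P_{\omega'}=0\quad\text{for }\omega\neq\omega'.$$
Thus the {\it weights} $K(P_\omega)$ are non-negative and sum to $v$.

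We first apply this to the transpositions $\tau_i=(2i-1\;\;2i)$, $1\leq i\leq N$. For $0\leq s\leq N$, set
$$Q_s=\prod_{i\leq s}\frac{1-\tau_i}{2}\prod_{i>s}\frac{1+\tau_i}{2},\qquad w_s=K(Q_s).$$
The next proof uses the standard fact that the nonconstant Fourier coefficients of a monotone Boolean function are dominated by those of degree one (see \cite[Chapter 2]{ODonnell} for background).

\begin{lemma}
\label{lem:cube}
We have $w_N\leq v/N$ and $w_1+\cdots+w_N\leq2v/N$.
\end{lemma}
\begin{proof}
If $\omega\in\{\pm1\}^N$ has $s$ negative entries, a permutation of the pairs $\{2i-1,2i\}$ conjugates $P_\omega$ to $Q_s$. Hence $\sum_s\binom Nsw_s=v$. This gives $w_1\leq v/N$ and $\sum_{0<s<N}w_s\leq v/N$, so it suffices to show that $w_N\leq w_1$.

Let $H$ be the group generated by $\tau_2,\ldots,\tau_N$, and let $\Delta(h)=Z(h)-Z(\tau_1h)$. Then
$$Z(Q_1)=2^{-N}\sum_{h\in H}\Delta(h),\qquad Z(Q_N)=2^{-N}\sum_{h\in H}\sgn(h)\Delta(h).$$
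Fix $U'=\sigma_1U$ and $V'=\sigma_2V$. The difference
$$U'\cdot hV'-U'\cdot\tau_1hV'=(U'_1-U'_2)(V'_1-V'_2)$$
does not depend on $h\in H$. Since $1_{\geq t}$ is monotone, the $\Delta(h)$ are all non-negative or all non-positive. Thus $|Z(Q_N)|\leq|Z(Q_1)|$. Squaring and taking expectations gives $w_N\leq w_1$.
\end{proof}

\section{The long cycle}
\label{section:cycle}

We detect $n$-cycles with a determinant. This device is classical, see for instance \cite{Zagier}. It is a form of the expansion of the indicator function of the $n$-cycles in hook characters, which has been used in probability by Alon and Kozma \cite{AlonKozma}, among others.

\begin{lemma}
\label{lem:cycle}
We have $|K(\lambda)|\leq w_1+\cdots+w_N\leq2v/N$.
\end{lemma}
\begin{proof}
Let $M_g$ be the permutation matrix of $g$. Let $R_g$ be the matrix of its restriction to the hyperplane of vectors with sum zero, in a fixed orthonormal basis. Define
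$$D(x)=\frac1{n!}\sum_gK(g)\det(I+xR_g)=\sum_{k=0}^{n-1}a_kx^k,\qquad a_n=0.$$
Since $\sum_gK(g)=0$, we have $a_0=0$. If $g$ has more than one cycle, it fixes a nonzero vector of the hyperplane, so $\det(I-R_g)=0$. If $g$ is one of the $(n-1)!$ long cycles, the eigenvalues of $R_g$ are the $n$-th roots of unity other than $1$, so $\det(I-R_g)=n$. Therefore $K(\lambda)=D(-1)$.

Next, every $a_k$ is non-negative. Indeed, by (\ref{eq:kernel}),
$$D(x)=\frac1{n!^2}\E\sum_{g,h}Z(g)Z(h)\det(I+xR_g^TR_h).$$
The coefficient of $x^k$ in $\det(I+xM)$ is the sum of the principal $k\times k$ minors of $M$. For $M=R_g^TR_h$, the Cauchy-Binet formula writes this sum as $\sum_\mu\mu(R_g)\mu(R_h)$, where $\mu$ runs over all $k\times k$ minors. So
$$a_k=\sum_\mu\E\Big[\Big(\frac1{n!}\sum_gZ(g)\mu(R_g)\Big)^2\Big]\geq0.$$

Finally, $(1+x)\det(I+xR_g)=\det(I+xM_g)$. The principal minor of $M_g$ on a set $B$ is $\sgn(g|_B)$ if $gB=B$, and $0$ otherwise. Taking the coefficient of $x^k$ in $(1+x)D(x)$, for $1\leq k\leq n$, we obtain
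$$a_{k-1}+a_k=\binom nk^{-1}\sum_{|B|=k}K(A_B),\qquad\text{where}\quad A_B=\frac1{k!(n-k)!}\sum_{g:\,gB=B}\sgn(g|_B)\,g.$$
The $A_B$ with $|B|=k$ are conjugate, so $a_{k-1}+a_k=K(A_B)$ for any one of them. Each $A_B$ is a projection, being the average over a subgroup weighted by a homomorphism to $\{\pm1\}$.

Take $B=\{1,\ldots,2s\}$. Then $A_B\tau_i=-A_B$ for $i\leq s$ and $A_B\tau_i=A_B$ for $i>s$, so $A_BQ_s=A_B$. Lemma \ref{lem:projection} gives $a_{2s-1}+a_{2s}\leq w_s$. Since $2N\geq n-1$, we conclude with Lemma \ref{lem:cube} that
\[|K(\lambda)|=|D(-1)|\leq\sum_{s=1}^N(a_{2s-1}+a_{2s})\leq\sum_{s=1}^Nw_s\leq\frac{2v}N.\qedhere\]
\end{proof}

\section{Merging cycles on a grid}
\label{section:grid}

We draw the cycles of a permutation as the rows of a grid, and merge them by rotating one column. Equation (\ref{eq:grid}) below is a version of a standard trace computation in wreath products, see for example \cite[Section 2]{EPW}. We turn it into an estimate by reflecting the columns independently.

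\begin{lemma}
\label{lem:grid}
If all cycles of $g\in\mathbb{S}_n$ have length $r\geq 2$, then $|K(g)-K(\lambda)|\leq2^{2-r}v+2v/N$.
\end{lemma}
\begin{proof}
Let $m=n/r$, and label the $n$ points by $\mathbb{Z}_r\times\mathbb{Z}_m$ so that $g(i,a)=(i+1,a)$. Let $h_i$ be the $m$-cycle which acts by $(i,a)\mapsto(i,a+1)$ on the column $\{i\}\times\mathbb{Z}_m$ and fixes all other points. The permutation $gh_1^j$ sends each column to the next, and its $r$-th power is $(i,a)\mapsto(i,a+j)$. It therefore has $\gcd(j,m)$ cycles, all of the same length.

Form the projections $P_\omega$ of Definition \ref{def:fourier} from $h_1,\ldots,h_r$. As $gh_ig^{-1}=h_{i+1}$, we have $gP_\omega=P_{\omega'}g$, where $\omega'$ is $\omega$ shifted cyclically by one place. If $\omega$ is not constant, then $\omega'\neq\omega$ and
$$K(gP_\omega)=K(P_\omega gP_\omega)=K(P_\omega P_{\omega'}g)=0.$$
Writing $P_z$ for $P_{(z,\ldots,z)}$ and using $h_1^j=\sum_\omega\omega_1^jP_\omega$, we deduce that
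\begin{equation}
\label{eq:grid}
K(gh_1^j)=\sum_{z^m=1}z^jK(gP_z).
\end{equation}
Subtracting this from the case $j=0$ and applying Lemma \ref{lem:projection} gives
\begin{equation}
\label{eq:compare}
|K(g)-K(gh_1^j)|\leq\sum_{z^m=1}|1-z^j|\,K(P_z).
\end{equation}

Choose $j=2$, so that the terms with $z=\pm1$ vanish. Conjugation by the reflection $a\mapsto-a$ of the $i$-th column inverts $h_i$ and leaves the other $h_{i'}$ unchanged. So for $z\neq\pm1$, the $2^r$ distinct tuples $(z^{\pm1},\ldots,z^{\pm1})$ all have the same weight $K(P_z)$. Different pairs $\{z,z^{-1}\}$ give disjoint sets of tuples, and the total weight is $v$. Hence $2^{r-1}\sum_{z\neq\pm1}K(P_z)\leq v$, and
$$|K(g)-K(gh_1^2)|\leq2^{2-r}v.$$

If $m$ is odd, $gh_1^2$ is an $n$-cycle and we are done. If $m$ is even, $gh_1^2$ has two cycles of length $N$. Apply (\ref{eq:compare}) to this permutation, on its own grid $\mathbb{Z}_N\times\mathbb{Z}_2$, with $j=1$. The column rotations are now $N$ disjoint transpositions, and only $z=-1$ contributes. By Lemma \ref{lem:cube},
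\[|K(gh_1^2)-K(\lambda)|\leq2w_N\leq\frac{2v}N.\qedhere\]
\end{proof}

This completes the proofs of Theorems \ref{th:covariance} and \ref{th:main}.

\section{An example with positive covariance}
\label{section:example}

Droz asked whether the covariance in Theorem \ref{th:covariance}, with $k$ random, is always negative \cite[Section 9]{Droz}. If it were, the $n$ shifts would never have a larger variance than $n$ independent samples.

\begin{theorem}
For $n=8$, $U=V=(1,1,1,1,0,0,0,0)$ and $t=4$, the covariance in Theorem \ref{th:covariance} equals $3/34300$.
\end{theorem}
\begin{proof}
Two rearrangements of $V$ have scalar product at least $4$ exactly when they coincide, so $p=1/70$. Both indicators equal $1$ exactly when $\sigma_1U=\sigma_2V$ and $\lambda^k$ fixes $\sigma_2V$. Of the $70$ rearrangements of $V$, the shift $\lambda^4$ fixes six, each of $\lambda^2$ and $\lambda^6$ fixes two, and the odd powers fix none. The covariance is therefore
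\[\frac1{70}\cdot\frac{6+2+2}{7\cdot70}-\frac1{70^2}=\frac3{34300}.\qedhere\]
\end{proof}

\section{Conclusions}

The guarantee for Droz's algorithm follows from two symmetry counts and one determinant identity. The particular form of the test statistic enters only through the inequality $w_N\leq w_1$. To extend the variance bound to another permutation test, it would thus be enough to show that the single weight $w_N$ is $O(v/n)$.

We have not tried to optimize constants. The smallest $c$ for which $\Var(x_i)\leq c\,p(1-p)/n$ always holds satisfies $1<c\leq13$, and we do not know its value.

\end{document}
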